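# A SHORT CONVERGENCE PROOF FOR THE ASYNCHRONOUS BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorems for the asynchronous bundle method of Cederberg, Wu, Boyd and Johansson (2025). The proof has two steps. First, each iterate is the exact minimizer of a strongly convex function, even when the master problem is solved inexactly. Evaluating this function at two points compares the iterate with a single earlier one. Second, following these comparisons backwards gives a chain of iterates on which the recursion has no delay. Adding along the chain yields the sublinear rate, and multiplying along it yields the linear rate. No result on delayed sequences is needed. The argument covers exact and stochastic oracles with no loss in any constant.

## 1 INTRODUCTION

Suppose that $n$ workers hold smooth losses $f_1,\dots,f_n:\mathbf R^d\to\mathbf R$, and that a central server seeks a minimizer $x^\star$ of

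$$F(x)\triangleq\sum_{i=1}^n f_i(x)+R(x),\tag{1}$$

where $R$ is proper, closed and convex. In the asynchronous bundle method of Cederberg et al. (2025), the server keeps several outdated linearizations of each $f_i$ and minimizes a model built from them, up to a tolerance $\delta$. The main results of that paper, Theorems 4.5 and 4.9, give a linear rate under quadratic growth and an $\mathcal O(1/k)$ rate without it, both up to a term proportional to $\delta$. Its Theorem 4.11 extends these rates to stochastic oracles.

The original proof, which is the only one we know of, rests on five lemmas. Three of them derive a one-step inequality by tracking dual multipliers through identities for inner products and squared distances. The other two solve recursions involving a maximum over a window of past iterates, with a separate argument for each rate.

**Contributions.** We prove all three theorems without this machinery. The one-step inequality follows from bounding a single function from above at $x^\star$ and from below at the new iterate. Instead of taking a maximum over a window, we then keep the one earlier iterate that the inequality refers to, and call it the *parent*. Along the chain of parents from $x_k$ to $x_0$, the inequality is that of the synchronous proximal gradient method, and both rates follow at once. We use only three textbook facts, stated in the appendix.

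**Outline.** Earlier work is discussed in §2. We describe the method in §3, state the theorems in §4, and conclude in §5. The appendix contains complete proofs.

## 2 RELATED WORK

**Model-based optimization.** Comparing the values of a strongly convex model at its minimizer and at $x^\star$ is a standard device. Our first step is closest to its use by Mairal (2015, Lemma 2.3 and Proposition 3.3), whose incremental method sums models with different centers. Mairal also observes that a model need only dominate the objective at the model's minimizer. His models are tangent to the losses at their centers. Ours generally are not, but star-convexity and the stopping test supply the two bounds that matter.

**Parallel and asynchronous optimization.** Recursions with a maximum over delayed terms are usually handled by sequence lemmas (Feyzmahdavian et al., 2014; Feyzmahdavian & Johansson, 2023) or by dividing time into epochs (Bertsekas & Tsitsiklis, 1989; Mishchenko et al., 2020). In particular, Mishchenko et al. recover synchronous rates by counting epochs instead of iterations. Our chain is an elementary way to reach the same kind of conclusion, with no maximum over an epoch to control. Tyurin & Sivtsov (2025) analyze stochastic gradient methods along a branch of a computation tree. Their branch follows the updates, whereas our chain is selected by distances to $x^\star$.

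**Bundle methods.** Replacing a bundle by a multiplier-weighted combination of its cuts is the classical idea of aggregation (Kiwiel, 1983). The stopping test comes from Nesterov & Florea (2022). Its interpretation in terms of cut values appears as Lemma A.2 of Cederberg et al. (2025), and we derive the special case that we need. Zhu et al. (2025) take a surrogate view of a decentralized asynchronous bundle method. Their results concern a different iteration, with exact subproblem solutions, and do not include the theorems proved here.

## 3 ALGORITHM

This section recalls the method of Cederberg et al. (2025) and introduces the function on which the proof is based.

### 3.1 MAIN IDEA

We describe one iteration and suppress its index. For worker $i$, the server stores $m$ *cuts*

$$\ell_{ij}(x)=f_i(z^i_j)+\langle\nabla f_i(z^i_j),x-z^i_j\rangle,\qquad j=1,\dots,m,\tag{2}$$

taken at earlier iterates $z^i_j$, of which $z^i_m$ is the newest. A bundle that is not yet full is padded by repeating a cut. Given parameters $M_i>0$, put $M=\sum_iM_i$ and $\bar z=\frac1M\sum_iM_iz^i_m$. The *master problem* is

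$$\text{minimize}\quad\sum_{i=1}^n\max_{1\le j\le m}\ell_{ij}(x)+R(x)+\frac M2\|x-\bar z\|^2.\tag{3}$$

All norms are Euclidean.

### 3.2 SOLVING THE MASTER PROBLEM APPROXIMATELY

Write $\ell_{ij}(x)=\langle G_{ij},x\rangle-v_{ij}$, and let $\mathbf\Delta$ be the set of $\lambda\in\mathbf R^{mn}$ with $\lambda\ge0$ and $\sum_j\lambda_{ij}=1$ for every $i$. Let $H(u)$ and $\mathbf{prox}_{R/M}(u)$ be the minimum value and the minimizer of $R(x)+\frac M2\|x-u\|^2$. Define

$$u(\lambda)=\bar z-\frac1M\sum_{i,j}\lambda_{ij}G_{ij},\qquad g(\lambda)=\frac M2\|u(\lambda)\|^2-H(u(\lambda))+\langle v,\lambda\rangle.\tag{4}$$

For a tolerance $\delta\ge0$, the server finds any $\bar\lambda\in\mathbf\Delta$ such that

$$\langle\nabla g(\bar\lambda),\bar\lambda-\lambda\rangle\le\delta\quad\text{for all }\lambda\in\mathbf\Delta,\tag{5}$$

and moves to

$$x_+=\mathbf{prox}_{R/M}(u(\bar\lambda)).\tag{6}$$

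These formulas originate in the dual of (3). Here they simply define the method, and no duality theorem will be used.

> **Algorithm 1** (Cederberg et al., 2025). Start each bundle with a cut at $x_0$. For $k=0,1,2,\dots$:
> 1. Insert the cuts that have arrived, each replacing the oldest cut of its sender.
> 2. Find $\bar\lambda$ satisfying (5), and let $x_{k+1}$ be the point (6).
> 3. Send $x_{k+1}$ to the workers that have just reported. They compute their next cuts there.

Our analysis uses the aggregate cut $\ell_\lambda=\sum_{i,j}\lambda_{ij}\ell_{ij}$ and the function

$$\Phi(x)=\ell_{\bar\lambda}(x)+R(x)+\sum_{i=1}^n\frac{M_i}2\|x-z^i_m\|^2.\tag{7}$$

It differs from the objective in (3) in two ways: the multipliers are frozen, and each worker has its own quadratic term. Although $x_+$ solves (3) only approximately, it minimizes $\Phi$ exactly.

**Lemma 3.1.** *Let the $\ell_{ij}$ be any affine functions, and let $\bar\lambda$ and $x_+$ satisfy (5) and (6). Then*

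$$\Phi(x_+)+\frac M2\|x_+-x^\star\|^2\le\Phi(x^\star)\tag{8}$$

*and*

$$\ell_{\bar\lambda}(x_+)\ge\sum_{i=1}^n\ell_{im}(x_+)-\delta.\tag{9}$$

### 3.3 EXTENSION TO STOCHASTIC FUNCTION VALUES AND GRADIENTS

In the stochastic variant, a worker queried at $x$ draws a fresh sample $\xi$, independent of $x$. It returns estimates $F_i(x;\xi)$ and $G_i(x;\xi)$ of $f_i(x)$ and $\nabla f_i(x)$. The cuts become

$$\ell_{ij}(x)=F_i(z^i_j;\xi^i_j)+\langle G_i(z^i_j;\xi^i_j),x-z^i_j\rangle.$$

The rest of the method is unchanged, so Lemma 3.1 still applies.

## 4 CONVERGENCE ANALYSIS

The assumptions are those of Cederberg et al. (2025). Let $s^i_k\in\{0,\dots,k\}$ be the index of the newest point of worker $i$ in iteration $k$, so that $z^i_m=x_{s^i_k}$ in that iteration.

**Assumption 4.1** (bounded delays). There is an integer $\tau\ge0$ with $k-s^i_k\le\tau$ for all $k$ and $i$.

**Assumption 4.2** (smoothness). Each $\nabla f_i$ is Lipschitz continuous with constant $L_i>0$.

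The next assumption is needed only for the linear rates.

**Assumption 4.3** (quadratic growth). For some $\mu>0$ and all $x$, we have $F(x)-F(x^\star)\ge\frac\mu2\|x-x^\star\|^2$.

Throughout, we write

$$L=\sum_{i=1}^nL_i,\qquad N_k=\left\lceil\frac k{\tau+1}\right\rceil.$$

### 4.1 ANALYSIS FOR EXACT FUNCTION VALUES AND GRADIENTS

**Assumption 4.4** (star-convexity). For all $i$ and $x$, we have $f_i(x)+\langle\nabla f_i(x),x^\star-x\rangle\le f_i(x^\star)$.

**Theorem 4.5.** *Let Assumptions 4.1–4.4 hold, and run Algorithm 1 with $M_i=L_i$. Then, for every $k\ge0$,*

$$\|x_k-x^\star\|^2\le\left(\frac L{L+\mu}\right)^{N_k}\|x_0-x^\star\|^2+\frac{2\delta}\mu.$$

**Theorem 4.6.** *Let Assumptions 4.1, 4.2 and 4.4 hold, and run Algorithm 1 with $M_i=L_i$. Then, for every $k\ge1$,*

$$\min_{1\le t\le k}F(x_t)-F(x^\star)\le\frac{L\|x_0-x^\star\|^2}{2N_k}+\delta.$$

Since $N_k\ge k/(\tau+1)$, these statements imply Theorems 4.5 and 4.9 of Cederberg et al. (2025).

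*Remark* 4.7. The proof uses the test (5) only through the scalar inequality (9). The theorems therefore hold for any rule that selects $\bar\lambda\in\mathbf\Delta$ satisfying (9). Putting all weight on the newest cuts satisfies (9) with $\delta=0$. A server that falls back on this choice whenever (9) fails with $\delta=0$ thus removes the error terms, without having to solve (3) exactly.

Table 1 shows what replaces each part of the original proof.

| Part of the proof | Cederberg et al. (2025) | This paper |
|---|---|---|
| One-step inequality | Lemmas A.2–A.4: proximal optimality condition, three-point identity, two uses of a weighted-mean identity, regrouping of multiplier sums | Evaluate $\Phi$ at two points |
| Linear rate | Lemma A.5, quoted from Feyzmahdavian et al. (2014) | Multiply along the chain |
| Sublinear rate | Lemma A.6: contradiction, maxima over blocks, two cases for the last block | Add along the same chain |

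Table 1: The ingredients of the two proofs. Lemma numbers refer to the original paper.

### 4.2 ANALYSIS FOR STOCHASTIC FUNCTION VALUES AND GRADIENTS

**Assumption 4.8.** For all $i$ and $x$:

1. $F_i(x;\xi)+\langle G_i(x;\xi),x^\star-x\rangle\le F_i(x^\star;\xi)$, and the estimates are unbiased: $\mathbf E[F_i(x;\xi)]=f_i(x)$ and $\mathbf E[G_i(x;\xi)]=\nabla f_i(x)$.
2. $\mathbf E\|G_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_2^2$.
3. $\mathbf E[(F_i(x^\star;\xi)-f_i(x^\star))^2]\le\sigma_1^2$.

As in the original analysis, expectations are over the samples, and the schedule of arrivals is arbitrary but fixed. (The original proof uses this convention when it treats the newest function value as unbiased, and when it bounds $\mathbf E\|z^i_m-x^\star\|^2$ by a maximum of expectations.)

**Theorem 4.9.** *Let Assumptions 4.1, 4.2 and 4.8 hold, and run the stochastic variant with $M_i=\alpha L_i$, where $\alpha>1$. Put*

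$$\epsilon=\delta+n\sigma_1\sqrt m+\frac{\sigma_2^2}{2(\alpha-1)}\sum_{i=1}^n\frac1{L_i}.$$

*Then, for every $k\ge1$,*

$$\min_{1\le t\le k}\mathbf E[F(x_t)]-F(x^\star)\le\frac{\alpha L\|x_0-x^\star\|^2}{2N_k}+\epsilon.$$

*Under Assumption 4.3 we also have*

$$\mathbf E\|x_k-x^\star\|^2\le\left(\frac{\alpha L}{\alpha L+\mu}\right)^{N_k}\|x_0-x^\star\|^2+\frac{2\epsilon}\mu.$$

This implies Theorem 4.11 of Cederberg et al. (2025). The noise estimates in the proof are essentially theirs, inserted into the two bounds on $\Phi$.

## 5 DISCUSSION

Each hypothesis has one role in the proof. Star-convexity bounds $\Phi(x^\star)$ from above. Smoothness and the stopping test bound $\Phi(x_{k+1})$ from below. The delay bound guarantees that the chain of parents is long, and quadratic growth turns each link into a contraction. The older cuts are only required to lie below the losses at $x^\star$, which explains why their age does not enter the rates.

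For the same reason, this proof, like the original, does not explain why larger bundles perform better in experiments. That would require a lower bound on the slack in (9).

## A APPENDIX

We use the following standard facts.

* **(F1)** If $\nabla f_i$ is $L_i$-Lipschitz, then $|f_i(x)-f_i(z)-\langle\nabla f_i(z),x-z\rangle|\le\frac{L_i}2\|x-z\|^2$ for all $x$ and $z$ (Nesterov, 2018, Lemma 1.2.3).
* **(F2)** If $x$ minimizes a proper, closed, $M$-strongly convex function $\phi$, then $\phi(x)+\frac M2\|x-y\|^2\le\phi(y)$ for all $y$ (Beck, 2017, Theorem 5.25).
* **(F3)** The Moreau envelope $H$ of a proper, closed, convex $R$ is differentiable, with $\nabla H(u)=M(u-\mathbf{prox}_{R/M}(u))$ (Beck, 2017, Theorem 6.60).

### A.1 THE INEXACT STEP

*Proof of Lemma 3.1.* Completing the square gives

$$\Phi(x)=R(x)+\frac M2\|x-u(\bar\lambda)\|^2+\text{const}.$$

So $\Phi$ is $M$-strongly convex with minimizer $x_+$, and (8) is (F2).

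By (F3), the gradient of $\frac M2\|u\|^2-H(u)$ at $u(\bar\lambda)$ is $Mx_+$. The chain rule gives

$$\frac{\partial g}{\partial\lambda_{ij}}(\bar\lambda)=v_{ij}-\langle G_{ij},x_+\rangle=-\ell_{ij}(x_+).$$

Hence (5) reads $\ell_\lambda(x_+)-\ell_{\bar\lambda}(x_+)\le\delta$ for all $\lambda\in\mathbf\Delta$. Taking $\lambda_{im}=1$ for every $i$ gives (9). $\square$

### A.2 CONVERGENCE ANALYSIS

#### EXACT FUNCTION VALUES AND GRADIENTS

*Proof of Theorems 4.5 and 4.6.* Put $D_t=\|x_t-x^\star\|^2$ and $W_t=F(x_t)-F(x^\star)$. In this proof $M=L$ and $\epsilon=\delta$.

**Step 1: every iterate has a parent.** Let $t\ge1$, and consider the iteration that produces $x_t$. Star-convexity gives $\ell_{ij}(x^\star)\le f_i(x^\star)$ for every cut, so

$$\Phi(x^\star)\le F(x^\star)+\sum_i\frac{M_i}2\|z^i_m-x^\star\|^2.$$

By (9) and (F1),

$$\Phi(x_t)\ge\sum_i\Big(\ell_{im}(x_t)+\frac{L_i}2\|x_t-z^i_m\|^2\Big)+R(x_t)-\delta\ge F(x_t)-\delta.$$

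Among the indices $s^1_{t-1},\dots,s^n_{t-1}$ of the points $z^i_m$, let the parent $p(t)$ be one at which $D$ is largest. Inserting the two bounds into (8), and recalling Assumption 4.1, we get

$$W_t+\frac M2D_t\le\frac M2D_{p(t)}+\epsilon,\qquad 1\le t-p(t)\le\tau+1.\tag{10}$$

**Step 2: follow the parents.** The case $k=0$ of Theorem 4.5 is trivial, so let $k\ge1$. The chain $k,\,p(k),\,p(p(k)),\dots$ decreases strictly, and so reaches $0$ after some number $N$ of links. Each link has length at most $\tau+1$, so $N\ge N_k$. Adding (10) over the links gives

$$N\min_{1\le t\le k}W_t\le\frac M2D_0+N\epsilon,$$

which proves Theorem 4.6. Under Assumption 4.3 we have $W_t\ge\frac\mu2D_t$, so (10) implies

$$D_t-\frac{2\epsilon}\mu\le q\Big(D_{p(t)}-\frac{2\epsilon}\mu\Big),\qquad q=\frac M{M+\mu}\in(0,1).$$

Applying this on each link gives $D_k-2\epsilon/\mu\le q^N(D_0-2\epsilon/\mu)\le q^{N_k}D_0$, which proves Theorem 4.5. $\square$

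#### STOCHASTIC FUNCTION VALUES AND GRADIENTS

*Proof of Theorem 4.9.* Now put $D_t=\mathbf E\|x_t-x^\star\|^2$ and $W_t=\mathbf E[F(x_t)]-F(x^\star)$, with $M=\alpha L$ and $\epsilon$ as in the theorem. Step 2 used only (10) and, for the linear rate, $W_t\ge\frac\mu2D_t$. The latter still follows from Assumption 4.3, so it suffices to prove (10).

In the iteration that produces $x_t$, define the oracle errors

$$a_i=F_i(z^i_m;\xi^i_m)-f_i(z^i_m),\qquad b_i=G_i(z^i_m;\xi^i_m)-\nabla f_i(z^i_m),\qquad c_i=\big(F_i(x^\star;\xi^i_j)-f_i(x^\star)\big)_{j=1}^m.$$

Assumption 4.8(1) gives $\ell_{ij}(x^\star)\le F_i(x^\star;\xi^i_j)\le f_i(x^\star)+\|c_i\|$ for every cut. With $h=x_t-z^i_m$, (F1) and minimization over $h$ give

$$\begin{aligned}
\ell_{im}(x_t)+\frac{M_i}2\|h\|^2&\ge f_i(x_t)+a_i+\langle b_i,h\rangle+\frac{(\alpha-1)L_i}2\|h\|^2\\
&\ge f_i(x_t)+a_i-\frac{\|b_i\|^2}{2(\alpha-1)L_i}.
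\end{aligned}$$

Using these estimates in (8) and (9), as in Step 1, we obtain

$$\begin{aligned}
F(x_t)-F(x^\star)+\frac M2\|x_t-x^\star\|^2\le{}&\sum_i\frac{M_i}2\|z^i_m-x^\star\|^2+\delta\\
&+\sum_i\Big(\|c_i\|+\frac{\|b_i\|^2}{2(\alpha-1)L_i}-a_i\Big).
\end{aligned}\tag{11}$$

The right side involves neither $\bar\lambda$ nor $x_t$. Each sample is independent of its own query point, so Assumption 4.8 gives

$$\mathbf E[a_i\mid z^i_m]=0,\qquad\mathbf E\|b_i\|^2\le\sigma_2^2,\qquad\mathbf E\|c_i\|\le\big(\mathbf E\|c_i\|^2\big)^{1/2}\le\sigma_1\sqrt m.$$

Taking expectations in (11) and choosing $p(t)$ as in Step 1 yields (10).

It remains to check that these expectations are finite, which follows by induction on $t$. Suppose that $x_0,\dots,x_{t-1}$ are square integrable. Assumption 4.8(1) and (F1) give

$$a_i\le\|c_i\|+\langle b_i,z^i_m-x^\star\rangle+\frac{L_i}2\|z^i_m-x^\star\|^2.$$

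Thus $a_i$ has an integrable positive part and conditional mean zero, so it is integrable. The right side of (11) is then integrable, and hence so are the non-negative quantities $F(x_t)-F(x^\star)$ and $\|x_t-x^\star\|^2$. $\square$
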